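# Confidence Regions of Bounded Volume for the Shape of the Mean Diffusion Tensor under Arbitrary Symmetric Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for the mean of symmetric positive definite (SPD) matrices deteriorate as the noise grows. We show that for symmetric noise this deterioration disappears when uncertainty is measured by volume. Consider $k$ independent $n\times n$ SPD matrices of unit determinant, $n\ge2$, whose distributions are geodesically symmetric about a common center and otherwise arbitrary. We prove the following. (i) A confidence region of level $1-\alpha$ for the center, with Riemannian volume bounded over all data sets, exists if and only if $\alpha\ge2^{1-k}$. For regions equivariant under congruence and inversion, the threshold is $2^{2-k}$. Neither threshold depends on $n$. (ii) For $k\ge C_n\log(2/\alpha)$, an explicit region has volume at most $C_n(\log(2/\alpha)/k)^{d/2}$, where $d=n(n+1)/2-1$. For $\alpha\le1/4$ this is optimal up to a factor depending on $n$. (iii) No bounded volume is possible if the determinant is also unknown, or if the Karcher expectation is to be located without the symmetry assumption.

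## 1 Introduction

Averaging SPD matrices is a basic step in the segmentation, interpolation and clustering of diffusion tensor images (DTI). Cheng, Salehian and Vemuri [1] studied a recursive estimator of the Karcher expectation for samples whose distribution is invariant under the reflection $X\mapsto\mu X^{-1}\mu$. They showed that it is unbiased and has variance at most $u^2/k$, where $u^2$ is the variance of one observation. This locates $\mu$ in a ball whose volume grows exponentially with $u$. In Euclidean space some growth is unavoidable, since a sample can always be rescaled. The SPD matrices of unit determinant admit no such rescaling. It is therefore natural to ask how much symmetric noise can hide about its center when nothing limits its size.

Much is known about estimating means in curved spaces. Sturm [2] proved the bound $u^2/k$ without symmetry in every Hadamard space. Yun and Park [3] obtained exponential concentration from a second moment. Lee and Jung [4] proved a weak law for symmetric distributions on noncompact symmetric spaces, with a tail condition in place of finite variance. Finite-sample regions are available on some compact manifolds [5], and Tyler's estimator of shape is distribution-free for elliptical vector data [6]. Sign changes give exact inference under symmetry in Euclidean space [7–10], and a related randomization test has been developed for metric spaces [11].

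The closest precedent for our results is geometric. In the hyperbolic plane, the convex hull of $k$ points has area $O(k)$. By Wendel's formula [12], it misses the center of a symmetric sample with densities with probability $k2^{1-k}$. Uniform volume bounds for suitable simplices in higher rank are due to Lafont and Schmidt [13] and Bucher-Karlsson [14]. In dimension $d$, however, Wendel's formula gives positive coverage only when $k>d$, and a convex hull does not shrink as data are added.

To our knowledge, neither the sample size needed for a region of bounded volume nor the best volume has been determined. This paper makes three contributions, for independent symmetric observations of unit determinant.

(i) We find the exact confidence level at which bounded volume becomes possible (Theorems 2 and 4). Two tensors give 50% confidence and six give more than 95%, for every $n\ge2$.

(ii) For $k\ge C_n\log(2/\alpha)$ and $\alpha\le1/4$, we find the optimal order of the volume in both $k$ and $\alpha$ (Theorems 3 and 5). No variance, tail or isotropy condition enters.

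(iii) We show that the remaining uncertainty lies near a flat of dimension $n-1$ (Theorem 3). The diameter cannot be bounded, and neither symmetry nor the normalization of the determinant can be dropped (Theorem 6).

Section 2 constructs the regions. Section 3 proves the lower bounds and specializes the results to diffusion tensors. Section 4 concludes.

## 2 Methods

### 2.1 Symmetric Samples and Confidence Regions

Fix $n\ge2$. Let $P_n$ be the space of $n\times n$ SPD matrices with the metric $\langle A,B\rangle_M=\operatorname{tr}(M^{-1}AM^{-1}B)$. Let $S_n$ be the submanifold of matrices of determinant one. Its dimension is $d=n(n+1)/2-1$, and its tangent space at the identity $I$ is the space $\mathrm{Sym}_0$ of traceless symmetric matrices. The congruences $X\mapsto gXg^t$ with $|\det g|=1$, together with inversion, generate a group $\Gamma$ of isometries. It contains the reflections
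$$s_\mu(X)=\mu X^{-1}\mu .$$

A *symmetric sample with center $\mu$* consists of independent $X_1,\dots,X_k\in S_n$ such that each $s_\mu(X_i)$ has the same distribution as $X_i$. The distributions may differ from one another. When the variances are finite, $\mu$ is their common Karcher expectation. If a tensor in $P_n$ is symmetric about $\mu$, then its *shape* $X/(\det X)^{1/n}$ is symmetric about the shape of $\mu$.

For $\sigma\in\{\pm1\}^k$ and a given $\mu$, write $X^\sigma$ for the sample in which $X_i$ is replaced by $s_\mu(X_i)$ whenever $\sigma_i=-1$. If the sample is symmetric with center $\mu$, every $X^\sigma$ has the same distribution as $X$.

A *region* assigns a set $R(X)\subset S_n$ to each data set $X=(X_1,\dots,X_k)$, with $\{(X,\mu):\mu\in R(X)\}$ Borel. For $0<\alpha<1$, it has *level $1-\alpha$* if $\Pr(\mu\in R(X))\ge1-\alpha$ for every $\mu$ and every symmetric sample with center $\mu$. It is *equivariant* if it commutes with $\Gamma$. We measure it by
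$$V(R)=\sup_X\operatorname{vol}R(X).$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $n$ and may change from line to line. The matrix norm is the Frobenius norm. We use four standard facts.

**(F1)** The Jacobian of $\exp:\mathrm{Sym}_0\to S_n$ at a matrix with eigenvalues $a_i$ is $\prod_{i<j}\frac{\sinh((a_i-a_j)/2)}{(a_i-a_j)/2}$. In polar coordinates, the radial density of the volume is $c\prod_{i<j}\sinh(|a_i-a_j|/2)$ [15].

**(F2)** If $f$ is analytic on a compact analytic Riemannian manifold, there are $\theta<1$ and $t_0,c_f>0$ such that $\|\nabla f\|\ge c_f|f|^\theta$ wherever $|f|\le t_0$. This is Łojasiewicz's gradient inequality [16].

**(F3)** The members of a semialgebraic family of sets have a uniformly bounded number of connected components [17].

**(F4)** Let $\mathcal H$ consist of sets $\{h\ge0\}$, with $h$ in a function space of dimension $v$. For fixed points $x_i$ and independent uniform signs $\sigma_i$, we have $E\sup_{H\in\mathcal H}|\sum_{i\le k}\sigma_i1_H(x_i)|\le C_0\sqrt{vk}$, with $C_0$ absolute [18].

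### 2.2 A Region of Bounded Volume from Three Tensors

Three observations have four sign patterns up to a global change of sign. We will score each pattern by a Jacobian, and accept $\mu$ when the observed pattern has one of the two best scores. The work lies in showing that the accepted set has bounded volume. The coordinates we use come from the solid minors of total positivity [19] and the determinants attached to triples of flags in [20].

A *frame* is an orthogonal matrix. Let $q(g)$ be the frame obtained from the columns of an invertible matrix $g$ by Gram–Schmidt. Let $\Omega$ be the permutation matrix that reverses order, and write $\bar U=U\Omega$.

For a frame $U$ and $A\in\mathrm{Sym}_0$, write $U^tAU=L+D+L^t$, with $L$ strictly lower triangular and $D$ diagonal. Factor $e^{tA}U=U(t)B(t)$, where $U(t)=q(e^{tA}U)$ and $B(t)$ is upper triangular. Differentiation at $t=0$ gives
$$\dot U=\omega_U(A)U,\qquad \omega_U(A)=U(L-L^t)U^t,\qquad \dot B=D+2L^t. \tag{1}$$
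Reversing the frame exchanges the lower and upper triangles, so
$$\omega_{\bar U}=-\omega_U. \tag{2}$$

Now let $U=(U_1,U_2,U_3)$ be a triple of frames. Let $\mathcal F$ be the finite family of functions
$$f(U)=\det\big[U_1^{K_1},U_2^{K_2},U_3^{K_3}\big]^2,\qquad |K_1|+|K_2|+|K_3|=n,$$
where $U_i^{K}$ consists of the columns of $U_i$ indexed by $K$. These functions take values in $[0,1]$. They are unchanged by a common orthogonal transformation of the frames and by changes of sign of columns. None vanishes identically on a component of $O(n)^3$. The family contains the square of every minor of $U_1^tU_2$ and of $U_1^tU_3$.

Put $\tau(U)=\min_f f(U)$, and call $U$ *generic* if $\tau(U)>0$. For generic $U$, let $\ell_{f,i}(A)$ be the derivative of $\log f$ when only $U_i$ moves, with the velocity (1). Define
$$\ell_f=\ell_{f,1}+\ell_{f,2}+\ell_{f,3},\qquad Q_U(A)=\sum_f\ell_f(A)^2,\qquad J(U)=\sqrt{\det Q_U}.$$

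For $\sigma\in\{\pm1\}^3$, let $U^\sigma$ be the triple in which the frames with $\sigma_i=-1$ are reversed. Reversal permutes $\mathcal F$. Thus $\tau(U^\sigma)=\tau(U)$, and by (2),
$$Q_{U^\sigma}=\sum_f(\sigma_1\ell_{f,1}+\sigma_2\ell_{f,2}+\sigma_3\ell_{f,3})^2. \tag{3}$$
In particular $J(U^\sigma)$ depends only on the *class* $\{\sigma,-\sigma\}$. There are four classes.

**Lemma 1.** For generic $U$ and $j\in\{2,3\}$, there is a linear map $T(U_1,U_j):\mathrm{Sym}_0\to\mathbb R^d$, depending only on these two frames, such that
$$\|T(U_1,U_j)A\|^2\le C\,Q_U(A),\qquad |\det T(U_1,U_j)|\,|\det T(U_1,\bar U_j)|=c_0,$$
where $c_0>0$ depends only on $n$. Moreover,
$$\|\operatorname{diag}(U_1^tAU_1)\|^2\le C\,Q_U(A). \tag{4}$$

*Proof.* We begin with (4). Let $f_{a,b,e}\in\mathcal F$ use the first $a$, $b$ and $e$ columns of the three frames. Let $\beta^i_a$ be the sum of the first $a$ diagonal entries of $U_i^tAU_i$. Since $\det e^{tA}=1$, (1) gives $\ell_{f_{a,b,e}}=-2(\beta^1_a+\beta^2_b+\beta^3_e)$. Hence
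$$\ell_{f_{a-1,1,n-a}}-\ell_{f_{a,0,n-a}}=2\big((U_1^tAU_1)_{aa}-\beta^2_1\big),\qquad 1\le a\le n.$$
This bounds the differences between the diagonal entries. Their sum is zero, so (4) follows.

Put $W=U_1^tU_j$. Let $\Delta_{p,r}(W)$ be the minor on rows $r+1,\dots,r+p$ and columns $1,\dots,p$. Consider the $\binom n2$ functions
$$z_{p,r}=\log|\Delta_{p,r}/\Delta_{p,n-p}|,\qquad p\ge1,\quad r\ge0,\quad p+r<n.$$
Define $TA=(\dot z,\operatorname{diag}(U_1^tAU_1))$, where both frames move according to (1) and the traceless diagonal is written in a fixed orthonormal basis. Each $\dot z_{p,r}$ is half a difference of two of the forms $\ell_f$. Together with (4), this gives the bound on $\|TA\|$.

To compute the determinant we may assume $U_1=I$. Then $W(t)=q(B_1(t)W)$, where $B_1(t)$ is the triangular factor of $e^{tA}$. The map $T$ is block triangular, so it suffices to consider matrices $A$ with zero diagonal. For these, $\dot B_1$ is twice the strictly upper triangular part of $A$.

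The functions $z_{p,r}$ are invariant under right multiplication by invertible upper triangular matrices. Since $\Delta_{p,n-p}(W)\neq0$ for all $p$, we can write $W=x\Omega b$, with $x$ unit upper triangular and $b$ upper triangular. Then $z_{p,r}=\log|m_{p,r}|$, where $m_{p,r}$ is the minor of $x$ on rows $r+1,\dots,r+p$ and the last $p$ columns. The velocity of $x$ is $\dot B_1x$, and the map $\dot B_1\mapsto\dot B_1x$ has determinant one.

Match $m_{p,r}$ with its upper left entry $x_{r+1,n-p+1}$. This is a bijection onto the entries above the diagonal. The derivative of $m_{p,r}$ with respect to this entry is $m_{p-1,r+1}$, where $m_{0,r}=1$. Every other entry of the minor has a larger sum of indices. The Jacobian matrix of $x\mapsto z$ is therefore triangular. Its determinant telescopes along the lines $p+r=\text{const}$, which gives
$$|\det T|=c\prod_{p,r}\Big|\frac{m_{p-1,r+1}}{m_{p,r}}\Big|=c\prod_{p=1}^{n-1}\frac1{|m_{p,0}|}=c\prod_{p=1}^{n-1}\Big|\frac{\Delta_{p,n-p}(W)}{\Delta_{p,0}(W)}\Big|. \tag{5}$$
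Complementary minors of an orthogonal matrix agree up to sign. Hence $|\Delta_{p,0}(W\Omega)|=|\Delta_{n-p,p}(W)|$ and $|\Delta_{p,n-p}(W\Omega)|=|\Delta_{n-p,0}(W)|$. Replacing $U_j$ by $\bar U_j$ thus inverts the last product in (5). ∎

The next lemma is the main step. As the frames degenerate, the score must blow up in at least one of any three classes.

**Lemma 2.** There are $c,\eta>0$, depending only on $n$, such that for every generic $U$ and any three of the four classes, the largest of the three values $J(U^\sigma)$ is at least $c\,\tau(U)^{-\eta}$.

*Proof.* Any three classes can be represented by one pattern and the two patterns obtained from it by changing the second or the third sign. After replacing $U$ by a suitable $U^\sigma$, the three triples are
$$U,\qquad U'=(U_1,\bar U_2,U_3),\qquad U''=(U_1,U_2,\bar U_3).$$
Denote their forms by $Q,Q',Q''$ and their largest score by $\Lambda$. Put $T_j=T(U_1,U_j)$ and $\bar T_j=T(U_1,\bar U_j)$, and write $\|T\|^2$ for the form $A\mapsto\|TA\|^2$. Lemma 1 gives
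$$\|T_2\|^2+\|T_3\|^2\le CQ,\qquad \|\bar T_2\|^2+\|T_3\|^2\le CQ',\qquad \|T_2\|^2+\|\bar T_3\|^2\le CQ''.$$
All four maps therefore have determinant at most $C\Lambda$ in absolute value. The product identity in Lemma 1 now shows that $\Lambda\ge c$ and $|\det T_j|\ge c/\Lambda$.

The eigenvalues of $Q'$ relative to $\|T_3\|^2$ are all at least $c$, and their product is at most $C\Lambda^4$. Hence $Q'\le C\Lambda^4\|T_3\|^2\le C\Lambda^4Q$. Comparing with $\|T_2\|^2$ gives $Q''\le C\Lambda^4Q$ in the same way. Each $\ell_{f,i}$ is a fixed linear combination of the three signed sums occurring in (3) for $Q,Q',Q''$. Consequently
$$\widetilde Q:=\sum_{f}\sum_{i=1}^3\ell_{f,i}^2\le C\Lambda^4Q. \tag{6}$$

The squared entries of $W=U_1^tU_2$ belong to $\mathcal F$ and are at most one. When only $U_1$ moves, $\dot W=-U_1^t\omega_{U_1}(A)U_2$. It follows that $\|\omega_{U_1}(A)\|^2\le\widetilde Q(A)$. By (4) and (6),
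$$\|A\|^2=\|\operatorname{diag}(U_1^tAU_1)\|^2+\|\omega_{U_1}(A)\|^2\le C\Lambda^4Q(A).$$
The $d$ eigenvalues of $Q$ are thus at least $c\Lambda^{-4}$, and their product is at most $\Lambda^2$. So $Q(A)\le C\Lambda^{4d-2}\|A\|^2$, and (6) gives $\widetilde Q(A)\le C\Lambda^{4d+2}\|A\|^2$.

For each $i$, every skew-symmetric matrix equals $\omega_{U_i}(A)$ for some $A$ of the same norm. Therefore the full gradient on $O(n)^3$ satisfies
$$\|\nabla\log f(U)\|\le C\Lambda^{2d+1}\qquad(f\in\mathcal F).$$
Apply (F2) to the finitely many functions $f$. There are $t_0>0$ and $\theta<1$ such that $c\,\tau^{\theta-1}\le C\Lambda^{2d+1}$ whenever $\tau\le t_0$. When $\tau>t_0$ we use $\Lambda\ge c$. The lemma follows with $\eta=(1-\theta)/(2d+1)$. ∎

Call a triple $U$ *accepted* if it is generic and $J(U)$ is at least as large as the scores of two of the three other classes. Among any three classes of a generic triple, one with the largest score is accepted. By Lemma 2,
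$$J(U)\ge c\,\tau(U)^{-\eta}\quad\text{for every accepted }U. \tag{7}$$

**Theorem 1.** There is an equivariant region $R_3$ for three observations with $V(R_3)\le C$ and the following property. For all $\mu,X_1,X_2,X_3\in S_n$ and any three sign patterns in distinct classes, at least one of these patterns satisfies $\mu\in R_3(X^\sigma)$.

*Proof.* For invertible matrices $g=(g_1,g_2,g_3)$, put $U_i(\mu)=q(\mu^{-1/2}g_i)$. Let $G(g)$ be the set of $\mu\in S_n$ for which $U(\mu)$ is accepted. We first bound its volume uniformly in $g$.

Regard each $f\in\mathcal F$ as a function of $\mu$. The curve $\mu^{1/2}e^{-2tA}\mu^{1/2}$ has speed $2\|A\|$. Along it, the frames are $q(e^{tA}U_i)$ up to a common orthogonal transformation. So the derivative of $\log f$ along this curve is $\ell_f(A)$. By (7), the Cauchy–Binet formula and the inequality $\tau\le f$,
$$\operatorname{vol}G(g)\le C\int_{\tau>0}\tau^\eta J\,d\mu\le C\sum_{f_1,\dots,f_d\in\mathcal F}\int_{\tau>0}\prod_{i=1}^d f_i^{\eta/d-1}\,|\operatorname{Jac}(f_1,\dots,f_d)|\,d\mu .$$
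The functions $f_i$ are semialgebraic in $(\mu,g)$. Solutions of $f_i(\mu)=y_i$, $1\le i\le d$, at which the Jacobian is nonzero are isolated. By (F3), their number is bounded independently of $g$ and $y$. The area formula now bounds each integral in the sum by
$$C\int_{(0,1]^d}\prod_i y_i^{\eta/d-1}\,dy=C(d/\eta)^d.$$
Thus $\operatorname{vol}G(g)\le C$.

Let $O_1,O_2,O_3$ be independent Haar orthogonal matrices, and define the deterministic set
$$R_3(X)=\Big\{\mu:\ \Pr\big(\mu\in G(X_1^{1/2}O_1,X_2^{1/2}O_2,X_3^{1/2}O_3)\big)\ge\tfrac13\Big\}. \tag{8}$$
By Fubini's theorem and Markov's inequality, $\operatorname{vol}R_3(X)\le3\sup_g\operatorname{vol}G(g)$.

Fix $\mu$ and put $Y_i=\mu^{-1/2}X_i\mu^{-1/2}$. The three frames in (8) are independent and distributed as $q(Y_i^{1/2}O_i)$. Their laws are absolutely continuous, so the triple is almost surely generic.

Replacing $X_i$ by $s_\mu(X_i)$ replaces $Y_i$ by $Y_i^{-1}$. For invertible $h$, we have $q(h^{-t}\Omega)=q(h)\Omega$. Since $(Y_i^{1/2}O_i)^{-t}=Y_i^{-1/2}O_i$ and $O_i\Omega$ is Haar distributed, this replacement reverses the $i$th frame in distribution. Thus $\mu\in R_3(X^\sigma)$ exactly when $U^\sigma$ is accepted with probability at least $1/3$. Among three classes, at least one is accepted almost surely. Hence one of them is accepted with probability at least $1/3$.

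Finally, a congruence applied to $\mu$ and the data conjugates all the $Y_i$ by one orthogonal matrix. Inversion inverts all of them, and so reverses all three frames. Neither operation affects acceptance, which proves equivariance. ∎

To pass to $k$ observations, we use a fixed reference point as an extra observation. The same device underlies confidence intervals from a single real observation [21].

**Theorem 2.** For $k\ge2$ there is a region of level $1-2^{1-k}$ with $V(R)\le Ck^2$. For $k\ge3$ there is an equivariant region of level $1-2^{2-k}$ with $V(R)\le Ck^2$.

*Proof.* Fix $X_0\in S_n$ and set
$$R(X)=\bigcup_{1\le i<j\le k}R_3(X_0,X_i,X_j).$$
The volume bound is immediate. For fixed $\mu$ and $X$, we claim that at most two patterns $\sigma\in\{\pm1\}^k$ have $\mu\notin R(X^\sigma)$.

Any three distinct patterns remain distinct on some pair of coordinates. Indeed, choose a coordinate separating two of them, and then another separating the two that still agree. Prefixing the sign $+1$ for $X_0$ gives three distinct classes. By Theorem 1, one of the three patterns has $\mu\in R(X^\sigma)$. This proves the claim.

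Averaging over $\sigma$ shows that a symmetric sample misses its center with probability at most $2/2^k$. Taking $X_0=I$ proves the first assertion. For the second, take the first observation as $X_0$, condition on it, and apply the construction to the other $k-1$ observations. ∎

### 2.3 A Shrinking Region for Large Samples

For large $k$ we keep the points about which the empirical distribution is nearly symmetric. On the real line this idea goes back at least to Schuster and Narvarte [22].

Let $\mathcal H$ be the class of sets
$$\{X\in S_n:\det(E^tXE)\le\det(F^tXF)\},$$
where $E$ and $F$ are $n\times p$ matrices of rank $p$, and $1\le p<n$. This class is invariant under congruences. It is also invariant under inversion: if $(O_1,O_2)$ is orthogonal and $\det X=1$, then $\det(O_1^tX^{-1}O_1)=\det(O_2^tXO_2)$. Therefore $\Gamma$ preserves the pseudometric
$$|\nu-\nu'|_{\mathcal H}=\sup_{H\in\mathcal H}|\nu(H)-\nu'(H)|.$$
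With $\nu$ the empirical measure of the data, define
$$R_\varepsilon(X)=\{\mu:|\nu-s_\mu\nu|_{\mathcal H}\le\varepsilon\}. \tag{9}$$

We need a lemma that turns separation of principal minors into approximate diagonalization. For an index set $K$, let $X_K$ be the principal minor of $X$ on $K$, and put $b_K=\sum_{r\in K}b_r$.

**Lemma 3.** Let $B=\operatorname{diag}(b_1,\dots,b_n)$ and $X\in P_n$. Suppose that
$$|\log(X_K/X_L)|\ge2|b_K-b_L|\qquad\text{whenever }|K|=|L|. \tag{10}$$
Then in every orthonormal eigenbasis $u_1,\dots,u_n$ of $X$, the entries $B_{ij}=u_i^tBu_j$ satisfy
$$|B_{ij}|\le Ce^{-|B_{ii}-B_{jj}|/2}\qquad(i\ne j).$$

*Proof.* Order the eigenvalues as $\lambda_1\ge\dots\ge\lambda_n$. Fix $p$, and let $w_K$ be the coordinates of $u_1\wedge\dots\wedge u_p$. By Cauchy–Binet,
$$\lambda_1\cdots\lambda_p\,w_K^2\le X_K\le\lambda_1\cdots\lambda_p.$$
Choose $K_*$ to maximize $X_K$ among sets of size $p$. Then (10) gives $|w_K|\le e^{-|b_K-b_{K_*}|}$.

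Let $\Pi_p$ be the orthogonal projection onto the span of $u_1,\dots,u_p$. For $r\neq s$, its entries are
$$(\Pi_p)_{rs}=\sum_{|L|=p-1,\ r,s\notin L}\pm\,w_{L\cup\{r\}}w_{L\cup\{s\}}.$$
Hence $|(\Pi_p)_{rs}|\le2^ne^{-|b_r-b_s|}$. This bound also holds for $r=s$ and for $\Pi_0=0$.

Since $u_iu_i^t=\Pi_i-\Pi_{i-1}$, we obtain $|u_i(r)u_i(s)|\le Ce^{-|b_r-b_s|}$. Choose $r$ with $|u_i(r)|\ge n^{-1/2}$ and put $\beta_i=b_r$. Then $|u_i(s)|\le Ce^{-|b_s-\beta_i|}$ for all $s$. Using $xe^{-x}\le e^{-x/2}$ for $x\ge0$, we get
$$|B_{ij}-\beta_i\delta_{ij}|=\Big|\sum_s(b_s-\beta_i)u_i(s)u_j(s)\Big|\le Ce^{-|\beta_i-\beta_j|/2}.$$
The case $i=j$ gives $|B_{ii}-\beta_i|\le C$, and the lemma follows. ∎

A *maximal flat* is a set $\{gDg^t:D\in S_n\text{ diagonal}\}$ with $|\det g|=1$. It has dimension $n-1$. Any two points of $S_n$ lie in one, by simultaneous diagonalization.

**Theorem 3.** There are $C_*,c,C>0$, depending only on $n$, such that the following hold for $0<\alpha<1$ and $\varepsilon=C_*\sqrt{\log(2/\alpha)/k}$.

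(a) The region $R_\varepsilon$ is equivariant and has level $1-\alpha$.

(b) If $\varepsilon\le c$, then $V(R_\varepsilon)\le C\varepsilon^d$.

(c) Let $0<\gamma\le1/2$ and $\varepsilon\le c\gamma$. For any data and any $\mu,\mu'\in R_\varepsilon(X)$, all but at most $\gamma k$ indices $i$ have this property: $\mu$ lies within distance $C\varepsilon/\gamma$ of every maximal flat through $\mu'$ and $X_i$.

*Proof.* Equivariance follows from the invariance of $\mathcal H$. At the true center $\mu$, the statistic in (9) for the sample $X^\sigma$ is
$$\frac1k\sup_{H\in\mathcal H}\Big|\sum_i\sigma_i\big(1_H(X_i)-1_H(s_\mu X_i)\big)\Big|.$$
Condition on $X$ and take $\sigma$ uniform. The sets in $\mathcal H$ are defined by polynomials of degree less than $n$, so (F4) bounds the expectation by $C/\sqrt k$. Changing one sign changes the statistic by at most $2/k$. By the bounded differences inequality [23], it exceeds its expectation by more than $\sqrt{2\log(1/\alpha)/k}$ with probability at most $\alpha$. This proves (a) for a suitable $C_*$.

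The rest of the proof is deterministic. We may assume that the region is nonempty and, by equivariance, that $\mu'=I$ belongs to it. Let $\mu=e^A$ be any point of the region. The composition
$$\varphi(Y)=s_\mu s_I(Y)=e^AYe^A$$
satisfies $|\nu-\varphi\nu|_{\mathcal H}\le2\varepsilon$.

Work in an orthonormal eigenbasis of $A$, with eigenvalues $a_r$. For $|K|=|L|$ with $a_K\neq a_L$, put $\zeta(Y)=\log(Y_K/Y_L)$. The sets $\{\zeta\le t\}$ belong to $\mathcal H$, and $\zeta\circ\varphi=\zeta+2(a_K-a_L)$. So under $\nu$, the variable $\zeta$ has mass at most $2\varepsilon$ in every interval of the form $(t,t+2|a_K-a_L|]$. For every positive integer $m$, it follows that
$$\nu\{|\zeta|<2m|a_K-a_L|\}\le4m\varepsilon .$$

There are at most $4^n$ pairs $K,L$. Take $m=\lfloor\gamma/(4^{n+1}\varepsilon)\rfloor$. By choosing $c$ small, we can make $m$ exceed any required constant, and $1/m\le C\varepsilon/\gamma$. All but at most $\gamma k$ observations then satisfy (10) with $B=mA$. By Lemma 3, in every orthonormal eigenbasis of such an observation,
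$$|A_{ij}|\le\frac Cm\,e^{-m|A_{ii}-A_{jj}|/2}\qquad(i\ne j). \tag{11}$$

To prove (c), write $A=D+N$ in such a basis, where $D$ is the diagonal part. The matrix $Z(t)=e^{(1/2-t)D}e^{tA}e^{-D/2}$ satisfies
$$Z(0)=I,\qquad \dot Z=e^{(1/2-t)D}Ne^{-(1/2-t)D}Z.$$
By (11), the coefficient has norm at most $C/m$ for $0\le t\le1$. Gronwall's inequality gives $\|e^{-D/2}e^Ae^{-D/2}-I\|\le C/m$. For large $m$, this implies $\operatorname{dist}(e^A,e^D)\le C/m$. Each maximal flat through $I$ and $X_i$ consists of the matrices of $S_n$ that are diagonal in some orthonormal eigenbasis of $X_i$. This proves (c).

For (b), take $\gamma=1/2$. Fix an orthonormal eigenbasis of each $X_i$, and let $\Theta_i\subset\mathrm{Sym}_0$ be the set defined by (11) in that basis. Every point of the region belongs to at least half of the sets $\exp\Theta_i$. Therefore
$$\operatorname{vol}R_\varepsilon(X)\le2\max_i\operatorname{vol}\exp\Theta_i .$$
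The function $h(D)=\sum_{r<s}|D_{rr}-D_{ss}|$ is a norm on the $(n-1)$-dimensional space of traceless diagonal matrices. On $\Theta_i$ we have $\|A\|\le C(1+h(D))$. By (F1), the Jacobian of $\exp$ there is at most $Ce^{Ch(D)}$. Integrating the off-diagonal entries first, we find for large $m$ that
$$\operatorname{vol}\exp\Theta_i\le Cm^{-\binom n2}\int e^{-(m/2-C)h(D)}\,dD\le Cm^{-\binom n2-(n-1)}=Cm^{-d}.$$
This proves (b). ∎

Inequality (11) explains the volume bound. The region may extend far along a flat, but its width shrinks exponentially as it does so.

## 3 Optimality and Application

### 3.1 Limits on the Performance of Any Region

We first show that the levels in Theorem 2 cannot be raised, however large a volume is allowed.

**Theorem 4.** Let $k\ge1$ and $0<\alpha<1$. A region of level $1-\alpha$ with $V(R)<\infty$ exists if and only if $\alpha\ge2^{1-k}$. The condition remains necessary if coverage is required only for identically distributed symmetric samples. An equivariant region of level $1-\alpha$ with $V(R)<\infty$ exists if and only if $\alpha\ge2^{2-k}$.

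*Proof.* Sufficiency is Theorem 2. For necessity, we claim that for any one-observation region $R_1$ with $V=V(R_1)<\infty$, there are $\mu$ and $Y$ with
$$\mu\notin R_1(Y)\cup R_1(s_\mu Y). \tag{12}$$

Suppose there are none. Write $|\mu|=\operatorname{dist}(I,\mu)$, and let $v(r)$ be the volume of a ball of radius $r$. If $\operatorname{dist}(Y,\mu)\le r-|\mu|$, then both $|Y|$ and $|s_\mu Y|$ are at most $r$. Since $s_\mu$ preserves volume,
$$\int_{|\mu|\le r}v(r-|\mu|)\,d\mu\le2\int_{|Y|\le r}\operatorname{vol}R_1(Y)\,dY\le2V\,v(r).$$
Multiply by $se^{-sr}$ and integrate over $r>0$. With $\Phi(s)=\int e^{-s|\mu|}d\mu$, this gives $\Phi(s)^2\le2V\Phi(s)$. So $\Phi(s)\le2V$ whenever $\Phi(s)$ is finite.

By (F1),
$$\Phi(s)=c\int_{a_1>\dots>a_n,\ \sum a_i=0}e^{-s\|a\|}\prod_{i<j}\sinh\frac{a_i-a_j}2\,da.$$
Put $\rho_i=(n+1-2i)/2$, so that $\sum_{i<j}(a_i-a_j)/2=\langle\rho,a\rangle$. The integral is finite for $s>\|\rho\|$. At $s=\|\rho\|$, the integrand is bounded below on the tube of radius $1/4$ about the ray $\{t\rho:t\ge1\}$, so the integral diverges. Letting $s\downarrow\|\rho\|$ contradicts $\Phi(s)\le2V$. This proves the claim.

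Given $R$ with $V(R)<\infty$, apply (12) to $R_1(Y)=R(Y,\dots,Y)$. Draw the observations independently and uniformly from $\{Y,s_\mu Y\}$. With probability at least $2^{1-k}$ they all coincide, and then the region misses $\mu$. Thus $\alpha\ge2^{1-k}$. In particular, no region exists when $k=1$.

Now let $R$ be equivariant and $k\ge2$. Apply (12) to $R_1(Y)=R(Y,I,\dots,I)$. Draw $X_1$ uniformly from $\{Y,s_\mu Y\}$ and the other observations uniformly from $\{I,s_\mu I\}$, all independently. The region misses $\mu$ when $X_2=\dots=X_k=I$. By equivariance under $s_\mu$, it also misses $\mu$ when all of these equal $s_\mu I$. Thus $\alpha\ge2^{2-k}$. ∎

The rate in Theorem 3 is already forced by a smooth parametric family, built from the symmetrized KL-divergence considered in [1].

**Theorem 5.** Let $0<\alpha\le1/4$ and $k\ge\log(1/\alpha)$. Every region of level $1-\alpha$ satisfies
$$V(R)\ge c\,\big(\log(1/\alpha)/k\big)^{d/2}.$$
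This holds even if coverage is required only for identically distributed symmetric samples.

*Proof.* Let $\mathsf P_\mu$ have density proportional to $\exp(-\operatorname{tr}(\mu^{-1}X+X^{-1}\mu))$ with respect to volume on $S_n$. It is symmetric about $\mu$, and its normalizing constant does not depend on $\mu$. Under $\mathsf P_I$, invariance under rotations and inversion gives $EX=EX^{-1}=\kappa I$ for a constant $\kappa$. Hence, for some $C_1\ge1$,
$$\mathrm{KL}(\mathsf P_I\|\mathsf P_\mu)=\kappa\operatorname{tr}(\mu+\mu^{-1}-2I)\le C_1|\mu|^2\qquad(|\mu|\le1).$$

Let $p_\mu$ be the probability that $\mu\notin R$ when the sample is drawn from $\mathsf P_I$. Under $\mathsf P_\mu$, this event has probability at most $\alpha$. The data processing inequality gives
$$p_\mu\log(1/\alpha)-\log2\le kC_1|\mu|^2\qquad(|\mu|\le1).$$
Thus $p_\mu\le3/4$ whenever $|\mu|^2\le\log(1/\alpha)/(4C_1k)$. Under $\mathsf P_I$, the expected volume is $\int(1-p_\mu)\,d\mu$, by Pratt's identity [24]. It is therefore at least one quarter of the volume of this ball, which proves the bound. ∎

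The last theorem shows why the problem has to be posed as it is. Part (c) is the argument of Bahadur and Savage [25].

**Theorem 6.** Fix $k\ge1$ and $0<\alpha<1$.

(a) No region of level $1-\alpha$ in $S_n$ has uniformly bounded diameter.

(b) No region of level $1-\alpha$ for the center of a symmetric sample in $P_n$ has uniformly bounded volume.

(c) Suppose a region in $S_n$ covers the Karcher expectation with probability at least $1-\alpha$ for identically distributed samples from every finitely supported distribution. Then $R(I,\dots,I)=S_n$.

*Proof.* In this proof, constants may also depend on $k$ and $\alpha$. Let $\xi_i$ be independent $N(t,s^2)$ variables.

For (a), fix a unit vector $A\in\mathrm{Sym}_0$ and put $X_i=e^{\xi_iA}$. This sample is symmetric about $e^{tA}$. If $|t|\le cs$, its distribution is within total variation distance $(1-\alpha)/2$ of the distribution for $t=0$. When the true parameter is $0$, each such point $e^{tA}$ is therefore covered with probability at least $(1-\alpha)/2$. The intersection of the region with this geodesic has expected length at least $cs$. Let $s\to\infty$.

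For (b), use the isometric product decomposition $P_n=S_n\times\mathbb R$. Take $X_i=e^{\xi_i}Y_i$, with independent $Y_i\sim\mathsf P_\mu$. This sample is symmetric about $e^t\mu$. The same total variation bound, now relative to the parameter $(\mu,t)=(I,0)$, holds for $|\mu|\le c$ and $|t|\le cs$. So the expected volume is at least $cs$, which is unbounded.

For (c), the distribution $(1-t)\delta_I+t\delta_{\mu^{1/t}}$ has Karcher expectation $\mu$. For small $t$, the sample equals $(I,\dots,I)$ with probability greater than $\alpha$. Hence $\mu\in R(I,\dots,I)$. ∎

### 3.2 Application to DTI

For diffusion tensors, $n=3$ and the space of shapes has dimension five. Table 1 lists the sample sizes given by Theorem 4.

**Table 1.** Smallest number of independent symmetric observations for which a region of uniformly bounded volume exists. The entries are the same for every $n\ge2$.

| Confidence level | 50% | 90% | 95% | 99% |
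|---|---|---|---|---|
| Arbitrary region | 2 | 5 | 6 | 8 |
| Equivariant region | 3 | 6 | 7 | 9 |

When $n=3$, the region (9) uses only the ratios $u^tXu/v^tXv$ and $u^tX^{-1}u/v^tX^{-1}v$. These are ratios of directional diffusivities of the tensor and of its inverse. At a fixed confidence level, the volume of the region is $O(k^{-5/2})$, whatever the symmetric noise.

Theorem 3(c) also yields a simple estimate. Choose a point of the region and simultaneously diagonalize it with one observation selected uniformly at random. If $\varepsilon\le c\gamma$, then with probability at least $1-\alpha-\gamma$ the resulting two-dimensional flat passes within $C\varepsilon/\gamma$ of the true shape. Thus three of the five shape coordinates are recovered at the parametric rate at every noise level.

These are theoretical guarantees. The constants have not been optimized, and we do not claim that the regions are small at clinical sample sizes or can be updated recursively.

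## 4 Conclusion

Symmetry is not needed for the variance bound of the recursive Karcher estimator, but it provides something that no variance bound does. For independent symmetric SPD observations of unit determinant, the center can be confined to a set whose volume is bounded independently of the noise. Such a set exists at level $1-\alpha$ exactly when $\alpha\ge2^{1-k}$. For $k\ge C_n\log(2/\alpha)$ and $\alpha\le1/4$, its optimal volume has order $(\log(1/\alpha)/k)^{d/2}$. The sharp dependence of the constants on $n$ and the efficient computation of the regions remain open.
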